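# Wide deep linear networks are regularized towards flat minima up to a critical initialization scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a deep linear network is known to select a nearly flattest minimizer if the Gaussian initialization shrinks with depth and width. We determine the range of scales on which this regularization survives in wide networks for univariate regression. The weights have variance $\sigma^2/m$, the width $m$ tends to infinity, and $\sigma$ does not depend on the depth $L$. There is a phase transition at $\sigma=1$. For any nonsingular data covariance, the ratio of the final sharpness to the minimal sharpness is $e^{o(L)}$ for every $\sigma\le1$, and $\sigma^{2L+o(L)}$ for every $\sigma>1$. For whitened data, the ratio is bounded independently of depth on all but an arbitrarily small measure of scales in $(0,1)$. The proof does not use balancedness. It rests on a positivity property of the infinite-width flow and on an inequality for Lyapunov exponents in its large-depth limit.

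## 1 Introduction

The sharpness of a minimizer, that is, the top eigenvalue of the Hessian, determines the learning rates at which that minimizer is stable. For linear networks of depth $L$, the least sharpness $S_{\min}$ of a minimizer is of order $L$ (Mulayoff and Michaeli, 2020; Marion and Chizat, 2024). Marion and Chizat proved that gradient flow from a small initialization ends within a constant factor of $S_{\min}$. For Gaussian weights of variance $\sigma^2/m$ at width $m$, their hypothesis forces $\sigma=O(1/(L\sqrt m))$. Fang et al. (2026) have since computed $S_{\min}$ and the best constant, in the limit of vanishing scale at fixed depth.

Initializations used in practice have $\sigma$ of order one. In the experiments of Marion and Chizat, the final sharpness stays low over a range of scales and then rises, and they leave general scales as an open problem. **We locate the end of the flat regime.** Let $S_L(\sigma)$ be the limit in probability, as $m\to\infty$, of the sharpness of the minimizer found by gradient flow. Its existence is proved in Proposition 1.

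**Theorem 1.** *Assume that the data covariance $\hat\Sigma$ is nonsingular and that the optimal regressor $w^\star$ is nonzero.*

*(a) For every $\sigma>0$,*
$$\lim_{L\to\infty}\frac1L\log\frac{S_L(\sigma)}{S_{\min}}=2\max(\log\sigma,0).$$

*(b) If $\hat\Sigma=I$, then for every $\delta>0$ there is $C$, depending only on $\delta$ and $\|w^\star\|$, such that for every depth $L\ge3$,*
$$\mathrm{Leb}\{\sigma\in(0,1):S_L(\sigma)>C\,S_{\min}\}\le\delta .$$

The critical variance $1/m$ is that of LeCun initialization for the hidden layers. Above it, training is lazy and the analysis is short. The substance of the theorem is the range $\sigma<1$, where the gain of the network must grow by a factor $\sigma^{-L}$ and the layers move by an amount of order one.

**Beyond balancedness.** Earlier proofs use the conservation of $W_{k+1}^\top W_{k+1}-W_kW_k^\top$ to show that the layers are nearly rank-one and aligned. The errors add up over the layers, so this argument needs a scale that vanishes with depth. At fixed $\sigma$, the trained layers are not nearly rank-one. The danger is that training creates a direction which the layers amplify exponentially more than they amplify the signal.

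**Positivity.** We exclude such directions as follows. At infinite width, the weights preserve a cone and increase in the associated order. Seen from a random layer, a very deep network then becomes a stationary sequence of positive operators. We prove that training raises the top Lyapunov exponent of this sequence by no more than the integrated squared speed of a layer (Theorem 2). Both parts of Theorem 1 follow from this inequality.

**Scope.** The width tends to infinity before the depth, and the constants are not explicit. The exceptional set in (b) may depend on $L$. We do not prove that the ratio is bounded at every $\sigma<1$. For non-white data we prove only (a).

**Organization of the paper.** Section 2 gives the setting and Section 3 the infinite-width flow. Section 4 states the main inequality, and Section 5 its consequences for sharpness. The Appendix contains the proofs and further related work.

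## 2 Setting

**Model.** Let $L\ge3$, $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_{L-1}\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{1\times m}$. All entries are initially independent with law $\mathcal N(0,\sigma^2/m)$. Write $W_{k:j}=W_k\cdots W_j$, an empty product being the identity, and $w=W_{L:1}^\top$. The excess least-squares risk is
$$E=(w-w^\star)^\top\hat\Sigma(w-w^\star).$$
The data $(\hat\Sigma,w^\star)$ are fixed, $w^\star\neq0$, and the extreme eigenvalues of $\hat\Sigma$ are $\Lambda\ge\lambda>0$. We let $E_0$ be the value of $E$ at $w=0$.

**Gradient flow.** With $r=2\hat\Sigma(w^\star-w)$, the flow is
$$\dot W_k=W_{L:k+1}^\top(W_{k-1:1}r)^\top.\tag{1}$$

**Sharpness.** If $J$ is the Jacobian of $w$ with respect to the weights, then
$$K:=JJ^\top=\sum_{k=1}^L\|W_{L:k+1}\|^2\,W_{k-1:1}^\top W_{k-1:1},\qquad\|\nabla E\|^2=r^\top Kr.\tag{2}$$
At a minimizer the Hessian is $2J^\top\hat\Sigma J$, so the sharpness is $2\|\hat\Sigma^{1/2}K\hat\Sigma^{1/2}\|$. The least value $S_{\min}$ does not depend on $m$ (Fang et al., 2026, Theorem 1). By Marion and Chizat (2024, Theorem 1),
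$$2L\lambda\|w^\star\|^{2-2/L}\le S_{\min}\le2L\Lambda\|w^\star\|^{2-2/L}.\tag{3}$$

**Notations.** We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\hat x=x/\|x\|$ for a vector $x$. A *cone* is a closed convex cone with dense linear span in which all inner products are nonnegative. For vectors, $x\preceq y$ means that $y-x$ is in the cone. An operator $X$ is *positive* if both $X$ and $X^\top$ map cone to cone, and $X\preceq Y$ means that $Y-X$ is positive.

## 3 Analysis of gradient flow at infinite width

Consider the finite nearest-neighbor walks that start at $0$ or $L$ and afterwards stay in $\{1,\dots,L-1\}$. Attach a copy of $\mathbb R^d$ to each walk starting at $0$, and a copy of $\mathbb R$ to each walk starting at $L$. Let $H_k$ be the Hilbert sum over the walks ending at $k$. In particular, $H_0=\mathbb R^d$ and $H_L=\mathbb R$.

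Let $\ell_k:H_{k-1}\to H_k$ and $\rho_k:H_k\to H_{k-1}$ be the isometries that append one step, with the exceptions $\ell_L=0$ and $\rho_1=0$. Set
$$G_k=\ell_k+\rho_k^\top.$$
Since $\rho_{k+1}^\top\ell_k=0$, expanding a product gives
$$\|G_{k:j+1}\|\le k-j+1.\tag{4}$$
The *infinite-width flow* is (1) started from $W_k=\sigma G_k$. These operators form the Fock model of circular elements. A representation of this kind was introduced for deep linear networks by Chizat et al. (2024).

**Proposition 1.** *Fix $L$ and $\sigma$. The infinite-width flow converges to a minimizer, whose sharpness we call $S_L(\sigma)$. As $m\to\infty$, the width-$m$ flow converges to a minimizer with probability tending to one, and the sharpness of that minimizer tends to $S_L(\sigma)$ in probability.*

Give $\mathbb R^d$ the cone of vectors within angle $\pi/8$ of $\hat\Sigma w^\star$, give $\mathbb R$ the cone $\mathbb R_+$, and give $H_k$ the product cone. Then $\ell_k$, $\rho_k$ and $G_k$ are positive.

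A *positive trajectory* on $[0,T]$ consists of operators $U_k(s)$ and unit vectors $a_0(s)$ such that
$$U_k(s)=G_k+\int_0^sg_k,\qquad g_k=\frac{b_ka_{k-1}^\top}{f}.$$
Here $a_k=U_{k:1}a_0$ and $b_k=U_{L:k+1}^\top$ are required to lie in the cones, and $f=\langle a_k,b_k\rangle$ to be positive for $s>0$. We put
$$\gamma_k=\|g_k\|_F,\qquad\Phi=\sum_k\gamma_k^2.$$

**Lemma 1.** *Along a positive trajectory:*

*(i) $\|U_k-G_k\|_F^2\le2s$.*

*(ii) For $1\le k<L$, the ratios $\alpha_k=\|a_k\|/\|a_{k-1}\|$ and $\beta_k=\|b_k\|/\|b_{k+1}\|$ are at least $1$, and*
$$\langle\hat a_k,\hat b_k\rangle\le(1-\alpha_k^{-2})^{1/2}+(1-\beta_k^{-2})^{1/2}.$$

*(iii) $\Phi\ge L\max(f^{-2},f^{-2/L})$.*

Training consists of a positive trajectory followed by a short final phase. Below, integrals from $1/L$ to $T$ are zero if $T\le1/L$.

**Lemma 2.** *There is $C$, depending only on the data, such that for all $L$ and $\sigma$ the infinite-width flow has a time $t_1<\infty$ with the following properties. On $[0,t_1]$, $U=W/\sigma$ is a time change of a positive trajectory on some $[0,T]$, with*
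$$f\le C\sigma^{-L},\qquad\int_{1/L}^T\Phi\le L\log^+(1/\sigma)+C.$$
*After $t_1$, the flow converges to a minimizer along a path of length at most $C\|W_1(t_1)\|$.*

## 4 Growth of the products of weight matrices

For a positive trajectory of depth $L$ on $[0,T_L]$, define
$$A_{L,n}=\frac1{nL}\sum_{k=1}^{L-n-1}\log\|U_{k+n:k+1}(T_L)\|,\qquad B_{L,\kappa}=\frac1L\sum_{k=1}^L\int_{1/L}^{T_L}\min(\gamma_k^2,\kappa)\,ds.$$

**Theorem 2.** *Consider positive trajectories with $L\to\infty$, $T_L=O(1)$ and $\int_{1/L}^{T_L}\Phi=O(L)$. Along a subsequence,*
$$\limsup_{n\to\infty}\,\limsup_{L\to\infty}A_{L,n}\le\sup_\kappa\,\liminf_{L\to\infty}B_{L,\kappa}.$$

To interpret this, suppose that $a_0$ is constant, so that $\frac d{ds}\log f=\Phi$. Then $\frac1L\log f$ lies between $B_{L,\kappa}$ and $A_{L,n}$, up to negligible terms. The theorem closes both gaps. No direction is amplified exponentially more than the signal, and only a negligible part of the growth of $\log f$ occurs while $\Phi\gg L$.

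The proof passes to a stationary limit and groups the rank-one updates into communicating classes. One class carries the top Lyapunov exponent, and within that class the exponent is simple and continuous in time. We can then differentiate it. Each update either is orthogonal to the top direction, or contributes at most $\gamma_k^2$ to the derivative.

## 5 Sharpness after training

The next two results, together with (3), give Theorem 1.

**Corollary 1.** *If $\sigma\le1$, then $S_L(\sigma)=e^{o(L)}$. If $\sigma>1$, then $S_L(\sigma)=2\Lambda L\sigma^{2L-2}(1+O(1/L))$.*

For white data, all scales follow the same positive trajectory and stop at different values of $f$. Theorem 2 then bounds the measure of the scales that stop at a sharp point.

**Corollary 2.** *If $\hat\Sigma=I$, Theorem 1(b) holds. Moreover, for all $L\ge3$ and $\sigma_0>0$,*
$$\frac2{\sigma_0}\int_{\sigma_0/2}^{\sigma_0}\Big(1-\frac{S_{\min}}{S_L(\sigma)}\Big)d\sigma\le8\sigma_0\|w^\star\|^{-1/L}.$$

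Thus the ratio $S_L/S_{\min}$ is close to one at most small scales, uniformly in depth.

## 6 Conclusion

In wide linear networks, the bias of gradient flow towards flat minima does not require a vanishing initialization. It persists, in the sense of Theorem 1, up to the variance $1/m$, and it fails exponentially beyond. We expect the ratio to be bounded for every $\sigma<1$ and all data. Proving this would require control of all layers, whereas our method controls typical ones. At fixed width, we conjecture a similar transition where the Lyapunov exponent of the initialization vanishes.

# Appendix

## A Technical lemmas

**Lemma 3.** *If $0\preceq X\preceq Y$, then $\|X\|\le\|Y\|$. If the top singular value of a positive operator is simple and isolated, its singular vectors can be chosen in the cones. A decreasing sequence of vectors in a cone converges in norm.*

*Proof.* For $z$ in the cone, $\langle z,(X^\top X)^nz\rangle\le\langle z,(Y^\top Y)^nz\rangle$. So the spectral measure of $z$ for $X^\top X$ is supported in $[0,\|Y\|^2]$, and such $z$ have dense span. The second claim follows by power iteration. For the third, $0\preceq x\preceq y$ implies $\|y-x\|^2\le\|y\|^2-\|x\|^2$. ∎

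Let $(V_k)_{k\in\mathbb Z}$ be a bounded, stationary, ergodic sequence of operators. The subadditive ergodic theorem (Kingman, 1968) gives, almost surely,
$$\chi(V):=\inf_n\tfrac1n\mathbb E\log\|V_{n:1}\|=\lim_n\tfrac1n\log\|V_{n:1}\|=\lim_n\tfrac1n\log\|V_{0:1-n}\|.$$

**Lemma 4.** *The exponent $\chi$ is upper semicontinuous under bounded almost sure convergence in operator norm. If all products have norm at least $1$, then almost surely*
$$\log\|V_{k:j+1}\|\le\chi(V)(k-j)+o(n)\quad\text{uniformly in }-n\le j\le k\le n.$$

*Proof.* By Fatou's lemma, $\chi$ is an infimum of upper semicontinuous functions. For the second claim, cut the product into blocks of length $p$ and average over the $p$ offsets. This gives
$$\log\|V_{k:j+1}\|\le\frac1p\sum_{i=j}^{k-1}\log\|V_{i+p:i+1}\|+O(p).$$
Apply Birkhoff's theorem and let $p\to\infty$. ∎

**Lemma 5.** *At finite or infinite width, suppose that $E(t_0)<E_0$, and let $c_0=(\sqrt{E_0}-\sqrt{E(t_0)})/\sqrt\Lambda$. Then the flow converges to a minimizer, and its length after $t_0$ is at most*
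$$\|W_1(t_0)\|\Big(\exp\frac{\sqrt{E(t_0)}}{c_0\sqrt\lambda}-1\Big).$$

*Proof.* Since $E$ decreases, $\|w\|\ge c_0$ after $t_0$. As in Marion and Chizat (2024, Theorem 3), the first layer gives
$$\|\nabla E\|\ge\|W_{L:2}\|\|r\|\ge2c_0\sqrt{\lambda E}/\|W_1\|.$$
If $\mathcal L(t)$ is the length since $t_0$, then $-\frac d{dt}\sqrt E\ge c_0\sqrt\lambda\,\dot{\mathcal L}/(\|W_1(t_0)\|+\mathcal L)$. Integrating gives the length bound. So $\|W_1\|$ is bounded, and the displayed inequality forces $E\to0$. ∎

## B Proofs

### B.1 Proof of Lemma 1

For (i), $\frac d{ds}\|U_k-G_k\|_F^2=2\langle b_k,(U_k-G_k)a_{k-1}\rangle/f\le2$.

For (ii), write $a_k=\ell_ka_{k-1}+a'$ and $b_k=\rho_{k+1}b_{k+1}+b'$, with $a',b'$ in the cone. Then $\|a_k\|^2\ge\|a_{k-1}\|^2+\|a'\|^2$, and similarly for $b_k$. The ranges of $\ell_k$ and $\rho_{k+1}$ are orthogonal, so $\langle a_k,b_k\rangle\le\|a'\|\|b_k\|+\|a_k\|\|b'\|$.

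For (iii), $\|a_{k-1}\|,\|b_k\|\ge1$ gives $\gamma_k\ge1/f$. Also, $\|a_k\|\|b_k\|\ge f$ gives $\prod_k\gamma_k\ge1/f$. Conclude by the inequality of arithmetic and geometric means. ∎

### B.2 Proof of Lemma 2

In this proof, constants depend only on the data. Choose $c_1>0$ such that $\|w\|\le c_1$ implies that $r$ is in the cone and $\|r\|\ge\|\hat\Sigma w^\star\|$. We have $w(0)=0$. Let $t_1$ be the first time at which $\|w\|=c_1$.

With $a_0=\hat r$, the flow reads $\dot U_k=\sigma^{L-2}\|r\|b_ka_{k-1}^\top$. Regard $r(t)$ as given. Up to $t_1$, the Euler approximations of this equation keep $U_k-G_k$ positive, so the solution does too. In particular $w$ is in the cone, and
$$\sigma^L\|r\|f=\langle w,r\rangle\ge c\|w\|.$$
Let $D=E_0-E=\langle w,r\rangle+w^\top\hat\Sigma w$. Then
$$\langle w,r\rangle\le D\le(1+CD)\langle w,r\rangle,$$
so $f$ is within constant factors of $\sigma^{-L}D$. Since $\dot D=r^\top Kr\ge c\sigma^{2L-2}$, we get $t_1<\infty$ and $f>0$ for $t>0$.

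The time change $ds=\sigma^{L-2}\|r\|f\,dt$ gives a positive trajectory with $dD/ds=\langle w,r\rangle\Phi$. From $\Phi\ge Lf^{-2}$ we obtain $\frac d{ds}(\sigma^{-L}D)^2\ge cL$. Thus $D\ge c\sigma^L$ at $s=1/L$, and
$$\int_{1/L}^T\Phi\,ds\le\int\frac{1+CD}{D}\,dD\le L\log^+(1/\sigma)+C.$$
Finally $D(t_1)\ge cc_1$, so Lemma 5 applies at $t_1$. ∎

### B.3 Proof of Proposition 1

The first claim is part of Lemma 2. We use Voiculescu's theorem (1991), in its standard form for independent real matrices with $\mathcal N(0,1/m)$ entries. It says that the normalized trace of a word in these matrices and their transposes converges in probability to the number of noncrossing pairings of each letter with a transposed copy. Also, $\max_k\|W_k(0)\|\le3\sigma$ with probability tending to one.

Consider a word in the $W_k(0)/\sigma$ and their transposes that starts and ends in the layers $\{0,L\}$. Splitting it at its visits to these layers reduces it to scalars $z^\top Qz'$. Here $z,z'$ are columns of $W_1(0)/\sigma$ or $W_L(0)^\top/\sigma$, and $Q$ is a word in the other matrices. Conditioning on $Q$ gives
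$$z^\top Qz'=\mathbf 1_{z=z'}\operatorname{tr}(Q)/m+o_{\mathbb P}(1).$$
Expanding the same word in the $G_k$ into steps that are appended and later removed counts the same pairings. So the word converges to its infinite-width counterpart.

On $[0,t]$, the weights move by at most $\sqrt{tE(0)}$. On sets bounded in operator norm, the vector field (1) is Lipschitz uniformly in $m$. Euler's scheme therefore converges uniformly in $m$. Its iterates are polynomials in the initial weights and the data, so $w$ and $K$ converge in probability, uniformly on $[0,t]$. By (2), so does the path length.

Choose $t$ such that $E(t)<\epsilon$ at infinite width. The total length of the limit flow is finite. Hence, with probability tending to one, the width-$m$ weights at time $t$ are bounded independently of $\epsilon$. For small $\epsilon$, Lemma 5 shows that both flows converge and that $K$ changes by $O(\sqrt\epsilon)$ after time $t$. Let $\epsilon\to0$. ∎

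### B.4 Proof of Theorem 2

Pass to a subsequence with $T_L\to T$. If $T=0$, the claim follows from Lemma 1(i) and (4). Assume $T>0$. All the $U_k$ have norm at most $M=2+\sup_L\sqrt{2T_L}$.

**Step 1: a stationary limit.** Choose a layer uniformly and renumber it $0$. Independently, draw $\tau_1,\tau_2,\dots$ uniformly in $[1/L,T_L]$. Record the following variables:

- the times $\tau_i$, and the values of $\gamma_k,\alpha_k,\beta_k$ at these times;
- all inner products between vectors obtained by applying words in the $G_l,G_l^\top$ to the $\hat a_k(\tau_i)$ and $\hat b_k(\tau_i)$.

This countable array is tight, because $\mathbb E\gamma_k(\tau_i)^2=O(1)$. Take a subsequential limit in law. It is stationary in $k\in\mathbb Z$ and exchangeable in $i$.

The limiting inner products define separable Hilbert spaces, cones generated by the recorded vectors, and positive operators $G_k$. These satisfy (4). Neither $G_k$ nor $G_k^\top$ decreases the norm of a vector of the cone, since this holds for interior layers at finite depth.

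At finite depth, the Monte Carlo sum $\frac TN\sum_{i\le N}\mathbf 1_{\tau_i<s}\,g_k(\tau_i)$ approximates $U_k(s)-G_k$ in $\|\cdot\|_F$, with mean squared error $O(1/N)+o_L(1)$. This holds for $s=T_L$ and for $s=\tau_j$. It also holds if only even, or only odd, indices are used. In the limit, these sums therefore converge and define operators $U_k(s)$ of norm at most $M$. The following relations, at each time $\tau=\tau_i$, pass to the limit together with Lemma 1(ii):
$$U_k\hat a_{k-1}=\alpha_k\hat a_k,\qquad U_{k+1}^\top\hat b_{k+1}=\beta_k\hat b_k,\qquad\gamma_k\langle\hat b_k,U_k\hat a_{k-1}\rangle=1.$$
Hence suitable positive multiples $a_k,b_k$ of $\hat a_k,\hat b_k$ satisfy
$$a_k=U_k(\tau)a_{k-1},\quad b_{k-1}=U_k(\tau)^\top b_k,\quad\langle a_k,b_k\rangle=1,\quad g_k=\gamma_k\hat b_k\hat a_{k-1}^\top=b_ka_{k-1}^\top.\tag{5}$$
The norm $\|a_k\|$ is nondecreasing in $k$, the norm $\|b_k\|$ is nonincreasing, and $1\le\|a_k\|\|b_k\|\le M\gamma_k$. Lemma 1(ii) gives $\alpha_k\beta_k>1$. By Birkhoff's theorem, there is a rate $\theta>0$, depending on the sample, with
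$$\log\|a_k\|=\theta k+o(k),\qquad\log\|b_k\|=-\theta k+o(k)\qquad(k\to\pm\infty).\tag{6}$$

Call $\xi=(\tau,(\hat a_k,\hat b_k,\gamma_k)_{k\in\mathbb Z})$ a *state*, and give states the product topology. By (4) and (6), $a_k=\lim_{j\to-\infty}(U_{k:j+1}-G_{k:j+1})a_j$, and similarly for $b_k$. So all recorded vectors lie in the closed span of those with even index. Use the latter to fix coordinates by Gram–Schmidt. The odd states are then an exchangeable sequence in a fixed Polish space. From now on, we call them the *sampled* states.

By de Finetti's theorem, their empirical measures converge to a random measure $\mu/T$, and they are dense in its support $\Xi$. The time marginal of $\mu$ is Lebesgue measure on $[0,T]$. By the law of large numbers,
$$U_k(s)=G_k+\int_{\{\tau<s\}}g_k^\xi\,d\mu(\xi),$$
and we use this formula for all $s$. It is continuous in $s$, so (5) extends to every state of $\Xi$.

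Everything we use is invariant under isometries, and is thus a function of the stationary array. Drawing one more state from $\mu/T$ preserves stationarity. Therefore (6) and Poincaré recurrence hold for $\mu$-almost every state, as well as for the sampled ones.

By construction, $\sup_\kappa\lim_LB_{L,\kappa}=\mathbb E\int\gamma_1^2\,d\mu<\infty$. The Monte Carlo approximation also shows that $\|U_{n:1}-G_{n:1}\|$ at the final time converges in law. With (4), this gives
$$\limsup_LA_{L,n}\le\tfrac1n\mathbb E\log\big(\|U_{n:1}(T)\|+2n+2\big).$$
All products have norm at least $1$. After decomposing into ergodic components for the shift in $k$, it thus suffices to prove, for an ergodic system, that
$$\chi(U(T))\le\mathbb E\int\gamma_1^2\,d\mu.\tag{7}$$

In Steps 2 to 8 we fix $s_0\le T$ with $\chi_0:=\chi(U(s_0))>0$. Note that $\chi(G)=0$. When a product of the $U_k$ is expanded, we call each factor $g_k^\xi$ a *jump*.

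**Step 2: one class carries the exponent.** For states in $\Xi\cap\{\tau<s_0\}$, write $\xi\to\zeta$ if
$$\langle\hat a_k^\zeta,G_{k:j+1}\hat b_j^\xi\rangle>0\quad\text{for some }j\le k.$$
This relation is open, and it is reflexive by (5). Its communicating classes are therefore relatively open. Each contains a sampled state, so they can be numbered in a shift-invariant way. By ergodicity, the partial order on the classes is deterministic. Extend it to a total order.

For large $N$, Lemma 4 shows that keeping only the jumps outside the first $N$ classes gives an exponent below $\chi_0$. The first $N$ classes and the intervals that they leave split the order into at most $2N+1$ pieces. In any nonzero term of the expansion of $U_{n:1}(s_0)$, the jumps visit these pieces in order. So $U_{n:1}(s_0)$ is dominated by a sum of polynomially many products, each made of at most $2N+1$ runs that use a single piece. By Lemmas 3 and 4, some piece has exponent $\chi_0$. It must be a single class $\mathcal C$. Set
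$$V_k(s)=G_k+\int_{\mathcal C\cap\{\tau<s\}}g_k\,d\mu,\qquad V=V(s_0),\qquad\chi(V)=\chi_0.$$

We need two properties of $\mathcal C$.

*Connectivity.* For almost every $\xi\in\mathcal C$, every sampled $\zeta\in\mathcal C$, every $j$, all large $k$, and every $z$ in the cone,
$$\langle z,\hat b_k^\zeta\rangle>0\ \Longrightarrow\ \langle z,V_{k:j+1}\hat b_j^\xi\rangle>0.\tag{8}$$
The analogous statement holds for transposes. Indeed, by openness there is a chain from $\xi$ to $\zeta$ through sampled states of $\mathcal C$. By recurrence, each link is available at arbitrarily late layers. Between links we can repeat jumps of the current state, because $\langle\hat a_l,\hat b_l\rangle>0$. So one integrand in the expansion is positive at a point of the support. It is continuous, which proves (8).

*Closedness.* Every $\xi\in\mathcal C$, with time $\tau$ and vectors $a_k,b_k$ as in (5), satisfies
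$$\langle b_k,V_{k:j+1}(\tau)a_j\rangle=1\qquad(j\le k).\tag{9}$$
Indeed, suppose that $\zeta\in\Xi$ has an earlier time and $\langle b_i,g_i^\zeta a_{i-1}\rangle>0$. The states near $\zeta$ then give
$$\langle b_{i-1},\hat a_{i-1}^\zeta\rangle=\langle b_i,U_i(\tau)\hat a^\zeta_{i-1}\rangle>0,$$
so $\xi\to\zeta$. In the same way $\langle a_i,\hat b_i^\zeta\rangle>0$, so $\zeta\to\xi$ and $\zeta\in\mathcal C$. Hence $\langle b_i,(U_i(\tau)-V_i(\tau))a_{i-1}\rangle=0$ for all $i$. Telescoping and positivity give (9).

Fix a sampled state $*\in\mathcal C$ for the rest of the proof.

**Step 3: a rank-one minorant.** Let $s_1\le s\le s_0$, let $F_k\subset\mathcal C\cap\{\tau<s_1\}$ be a stationary family of relatively open sets, and let $h\ge1$. Put $Z=V(s_1)$ and $Z_k'=Z_k-\int_{F_k}g_k\,d\mu$. Define
$$x_p=\sum_{k=p-h+1}^p\int_{F_k}\gamma_kZ'_{p:k+1}\hat b_k\,d\mu,\qquad y_q=\sum_{j=q+1}^{q+h}\int_{F_j}\gamma_j(Z'_{j-1:q+1})^\top\hat a_{j-1}\,d\mu.$$
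For $n>2h$, let $\omega_n(s)$ be the infimum, capped at $M^n$, of
$$\langle\hat a^\zeta_{k-1},V_{k-1:j+1}(s)\hat b_j^\xi\rangle$$
over $1\le j\le h$, $n-h<k\le n$, $\xi\in F_j$ and $\zeta\in F_k$.

In the expansion of $V_{n:1}(s)$, let $Q$ collect the terms that use $Z'$ until a jump in some $F_j$ with $j\le h$, and use $Z'$ after a jump in some $F_k$ with $k>n-h$. Then
$$\omega_n(s)\,x_ny_0^\top\preceq Q\preceq M^nx_ny_0^\top,\qquad Q\preceq V_{n:1}(s).\tag{10}$$

**Step 4: the top exponent is simple.** We show that
$$\chi(\wedge^2V)<2\chi_0.\tag{11}$$

Apply Step 3 with $s_1=s=s_0$ and $h=\lfloor n/3\rfloor$. Let $F_k$ consist of the $\xi\in\mathcal C$ for which there are $l\in[k,k+R]$ and $l'\in[k-1-R,k-1]$ with
$$\langle\hat a_l^*,V_{l:k+1}\hat b_k^\xi\rangle>1/R,\qquad\langle\hat a_{k-1}^\xi,V_{k-1:l'+1}\hat b_{l'}^*\rangle>1/R.$$
By (8), these sets exhaust almost all of $\mathcal C$ as $R\to\infty$. Using Lemma 4, fix $R$ with $\chi(Z')\le\chi_0/2$. For large $n$ we have $\omega_n>0$: between the layer $l$ of $\xi$ and the layer $l'$ of $\zeta$, use at every layer a jump from a small neighborhood of $*$. The resulting bound is uniform in $\xi$ and $\zeta$.

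Let $P=V_{n:1}$ and $c=\chi_0/7$. Since
$$P-Q\preceq V_{n:h+1}Z'_{h:1}+Z'_{n:n-h+1}V_{n-h:1},$$
we have $\|P-Q\|\le e^{-cn}\|P\|$ with probability tending to one. For each large $n$, choose $\eta\in(0,1)$ so that this inequality and $\omega_n\ge\eta M^n$ hold together with probability at least $3/4$. On that event put $P_1=\omega_nx_ny_0^\top$. Off it, put $P_1=0$ and redefine $Q=0$. In both cases $P_1$ has rank at most one, and $\eta Q\preceq P_1\preceq Q\preceq P$.

Give tensor products the cone generated by products of cone vectors. Let $X=Q\otimes Q$ and $Y=P\otimes P-X$. The operator $P_1\otimes P_1$ vanishes on antisymmetric tensors. Thus $\wedge^2P$ is a restriction of the positive operator
$$P\otimes P-P_1\otimes P_1\preceq(1-\eta^2)X+Y.$$
Multiply over $N$ consecutive blocks. Each term has at least $N/2$ factors $X$ or at least $N/2$ factors $Y$. By Lemma 3,
$$\|\wedge^2V_{nN:1}\|\le(1-\eta^2)^{N/2}\|V_{nN:1}\|^2+e^{-cnN/2}\prod_{i=1}^N\|X_i+e^{cn}Y_i\|.$$
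The first term grows at a rate below $2n\chi_0$ per block. In the second, $\|X+e^{cn}Y\|$ is at most $3\|P\|^2$ on the event above and $e^{cn}\|P\|^2$ off it. Its mean growth rate per block is therefore at most $2\mathbb E\log\|P\|+\log3-cn/4$, which is below $2n\chi_0$ for large $n$. Since $\chi(\wedge^2V)$ is deterministic, (11) follows.

**Step 5: the top directions.** Fix $\epsilon>0$ with $\chi(\wedge^2V)<2\chi_0-14\epsilon$. Call $I=[s',s_0]$ *admissible* if:

- $\chi(V(s'))>\chi_0-\epsilon$;
- the submultiplicative sequence $\sup_{s\in I}\|\wedge^2V_{n:1}(s)\|$ has growth rate below $2\chi_0-14\epsilon$.

The single point $\{s_0\}$ is admissible. Let $I$ be admissible. In this step, constants are random but uniform in $s\in I$.

By monotonicity in $s$, the first two singular values of $V_{0:1-n}(s)$ and of $V_{n:1}(s)$ satisfy
$$ce^{(\chi_0-\epsilon)n}\le\varsigma_1\le Ce^{(\chi_0+\epsilon)n},\qquad\varsigma_2\le Ce^{(\chi_0-13\epsilon)n}.\tag{12}$$
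For large $n$, let $u^{(n)}$ be the top left singular vector of $V_{0:1-n}$, chosen in the cone. The component of $u^{(n+1)}$ orthogonal to $u^{(n)}$ has norm at most $M\varsigma_2(V_{0:1-n})/\varsigma_1(V_{0:-n})$. So $u^{(n)}$ converges to a unit vector $u_0(s)$, with error $Ce^{-12\epsilon n}$. Likewise, the top right singular vector of $V_{n:1}$ converges to a unit vector $v_0(s)$.

Define $u_k,v_k$ by shifting. Then $V_ku_{k-1}$ is a positive multiple of $u_k$, and $V_k^\top v_k$ is a positive multiple of $v_{k-1}$. By stationarity,
$$\big\|V_{n:1}/\|V_{n:1}\|-u_nv_0^\top\big\|\to0\quad\text{in probability.}\tag{13}$$

Almost surely, $\|V_{n:1-n}(s')\|\ge e^{2(\chi_0-\epsilon)n}$ for infinitely many $n$, because the probability of this event tends to one. For these $n$, monotonicity and (12) give $ce^{-4\epsilon n}\le\langle u_0,v_0\rangle+Ce^{-12\epsilon n}$. Hence
$$\inf_{s\in I}\langle u_0(s),v_0(s)\rangle>0.\tag{14}$$

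Finally, let $\nu(s)=\sum_ke^{-\epsilon|k|}\int_{\{\tau<s\}}\gamma_k\,d\mu$, which is finite, continuous and increasing. Telescoping and Lemma 4 give
$$\|V_{0:1-n}(t)-V_{0:1-n}(s)\|\le Ce^{(\chi_0+3\epsilon)n}|\nu(t)-\nu(s)|.$$
With (12), this yields $\|u_0(t)-u_0(s)\|\le Ce^{4\epsilon n}|\nu(t)-\nu(s)|+Ce^{-12\epsilon n}$. The same holds for $v_0$. Optimizing over $n$,
$$\|u_0(t)-u_0(s)\|+\|v_0(t)-v_0(s)\|\le C|\nu(t)-\nu(s)|^{3/4}.\tag{15}$$

**Step 6: continuity from the left.** We show that $\chi(V(s))\to\chi_0$ as $s\uparrow s_0$. In this step $u,v$ are taken at time $s_0$.

Since $\chi_0>\chi(G)$, we cannot have $V_l^\top v_l=G_l^\top v_l$ for all $l$. So $\langle v_l,\hat b_l^\zeta\rangle>0$ for some sampled $\zeta\in\mathcal C$ and, by recurrence, for arbitrarily large $l$. By (8), $\langle v_k,\hat b_k^\xi\rangle>0$ for almost every $\xi\in\mathcal C$. Similarly, $\langle\hat a_{k-1}^\xi,u_{k-1}\rangle>0$.

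Let $s_1$ be the time of the state $*$, let $a_k,b_k$ be its vectors, and let $\theta>0$ be its rate in (6). Apply Step 3 with $F_k$ the set of states in $\mathcal C\cap\{\tau<s_1\}$ for which both overlaps above exceed $\eta$. Fix $\eta>0$ so small that $\chi(Z')<\theta$. Then
$$e_q:=\langle b_{q+h},Z'_{q+h:q+1}a_q\rangle$$
tends to zero as $h\to\infty$.

Fix $0<\delta<\min(1,\chi_0/2)$. Call the block $[1,n]$ *good* if
$$e_0\le\tfrac14,\qquad e_{n-h}\le\tfrac14,\qquad2\|a_n\|\|b_n\|\le e^{\delta n},\qquad\omega_n(s)\ge e^{(\chi_0-\delta)n}.$$
Choose $h$ large, then $n$ large, then $s\in(s_1,s_0)$ close to $s_0$. By (13) and continuity in $s$, the block is good with probability at least $1-\delta$.

Suppose that one good block ends at layer $p$ and the next begins at layer $q+1$, with $q\ge p$. By (9) and positivity,
$$\big\langle b_{q+h},(Z_{q+h:q+1}-Z'_{q+h:q+1})\,Z_{q:p+1}\,(Z_{p:p-h+1}-Z'_{p:p-h+1})a_{p-h}\big\rangle\ge1-e_q-e_{p-h}\ge\tfrac12.$$
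Expanding at the last jump in the sets $F_k$ gives $(Z_{p:p-h+1}-Z'_{p:p-h+1})a_{p-h}\preceq\|a_p\|x_p$. Expanding at the first such jump bounds the other end by $\|b_q\|y_q$. Since $\|b_q\|\le\|b_p\|$,
$$\langle y_q,V_{q:p+1}(s)x_p\rangle\ge\frac1{2\|a_p\|\|b_p\|}\ge e^{-\delta n}.$$
The same argument gives $\|x_p\|\ge e^{-\delta n}$ and $y_q\ne0$.

Now bound each good block from below by (10). With positive probability, good blocks have density at least $1-\delta$. Therefore $\chi(V(s))\ge(1-\delta)(\chi_0-2\delta)$, which proves the claim.

The second admissibility condition also holds for $s'$ near $s_0$, by the semicontinuity argument of Lemma 4. We may thus fix an admissible interval $I=[s',s_0]$ with $s'<s_0$.

**Step 7: a formula for the increment of the exponent.** Let $\pi_k(s)=\|V_k(s)u_{k-1}(s)\|\in[1,M]$. By (14), $\chi(V(s))=\mathbb E\log\pi_1(s)$. For $s<t$ in $I$, equivariance of $u$ and $v$ gives
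$$\frac{\pi_k(t)}{\pi_k(s)}\,\frac{\langle v_k(s),u_k(t)\rangle}{\langle v_k(s),u_k(s)\rangle}=\frac{\langle v_{k-1}(s),u_{k-1}(t)\rangle}{\langle v_{k-1}(s),u_{k-1}(s)\rangle}+\frac{\langle v_k(s),(V_k(t)-V_k(s))u_{k-1}(t)\rangle}{\langle v_k(s),V_k(s)u_{k-1}(s)\rangle}.$$
Take logarithms and sum over a fine partition of $I$. By (15), the quadratic errors vanish in the limit. Riemann–Stieltjes sums converge when the Hölder exponents of integrand and integrator add to more than one (Young, 1936). So, by (14) and (15),
$$J_k=\int_I\frac{\langle v_k,du_k\rangle}{\langle v_k,u_k\rangle}$$
exists and is finite. We obtain
$$\log\frac{\pi_k(s_0)}{\pi_k(s')}+J_k-J_{k-1}=\int_{\mathcal C\cap\{\tau\in I\}}\frac{\langle v_k,g_k^\xi u_{k-1}\rangle}{\langle v_k,V_ku_{k-1}\rangle}\,d\mu(\xi),$$
where $u,v,V$ are evaluated at the time of $\xi$.

Average over $k=1,\dots,n$. By stationarity, $(J_n-J_0)/n\to0$ in probability. The right side is nonnegative, so Birkhoff's theorem gives
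$$\chi_0-\chi(V(s'))=\mathbb E\int_{\mathcal C\cap\{\tau\in I\}}\frac{\langle v_1,g_1^\xi u_0\rangle}{\langle v_1,V_1u_0\rangle}\,d\mu(\xi).\tag{16}$$

**Step 8: the integrand is at most $\gamma_1^2$.** For almost every $\xi$, each neighborhood of $\xi$ contains a positive measure of states with earlier times. This holds because the topology has a countable base and the time marginal has no atoms. Fix such a $\xi\in\mathcal C$, with time $\tau\in I$, vectors $a_k,b_k$ and rate $\theta$. Evaluate $u,v,V$ at $\tau$.

If $\langle v_1,b_1\rangle\langle a_0,u_0\rangle=0$, the integrand vanishes. Otherwise, the earlier states near $\xi$ give $\langle v_1,V_1a_0\rangle>0$, hence $\langle v_0,a_0\rangle>0$. Then $\|a_n\|\ge\|V_{n:1}a_0\|\ge c\|V_{n:1}\|$ for large $n$, so $\theta>\chi_0-\epsilon$.

By Lemma 3, the decreasing limits
$$\tilde a=\lim_nV_{0:1-n}a_{-n}\preceq a_0,\qquad\tilde b=\lim_nV_{n:2}^\top b_n\preceq b_1$$
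exist. By (9), $\langle\tilde b,V_1\tilde a\rangle=1$. By (6) and (12), $\varsigma_2(V_{0:1-n})\|a_{-n}\|\to0$, so $\tilde a$ is a multiple of $u_0$. Likewise $\tilde b$ is a multiple of $v_1$. The integrand in (16) therefore equals
$$\langle\tilde b,b_1\rangle\langle a_0,\tilde a\rangle\le\|b_1\|^2\|a_0\|^2=\gamma_1^2.$$

**Conclusion.** Let $\psi(s)=\chi(U(s))-\mathbb E\int_{\{\tau<s\}}\gamma_1^2\,d\mu$. Since $V(s')\preceq U(s')$, Steps 2 to 8 show that every $s_0$ with $\chi(U(s_0))>0$ admits $s'<s_0$ with $\psi(s')\ge\psi(s_0)$.

Suppose that $\psi(T)>0$. By upper semicontinuity, there is a least $s_0$ with $\psi(s_0)\ge\psi(T)$. It satisfies $\chi(U(s_0))>0$, which contradicts its minimality. This proves (7). ∎

### B.5 Proof of Corollary 1

**Case $\sigma\le1$.** By (3), it suffices to show that every sequence of depths has a subsequence with $\limsup\frac1L\log S_L\le0$.

Consider the positive trajectories of Lemma 2. Lemma 1(iii) gives $\Phi\ge c\sigma^2L$, so $T_L=O(1)$. Also $B_{L,\kappa}\le\log(1/\sigma)+O(1/L)$. Fix $\epsilon>0$. Along the subsequence of Theorem 2, there is $n$ with $A_{L,n}\le\log(1/\sigma)+\epsilon$ for all large $L$.

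Let $U^\infty$ be the final weights divided by $\sigma$. The final phase has length $O(1)$, so the $U_k^\infty$ are bounded and
$$\sum_k\|U_k^\infty-U_k(T_L)\|=O(\sqrt L).$$
The block norms in $A_{L,n}$ are at least $1$. Hence replacing each $\log\|U_{k+n:k+1}\|$ by $\log^+\|U^\infty_{k+n:k+1}\|$ changes $A_{L,n}$ by $o(1)$.

Choose the residue class of $k$ modulo $n$ with the smallest sum. Its blocks are disjoint and cover all but $O(n)$ layers. For every $k$ and all large $L$, it follows that
$$\|U^\infty_{L:k+1}\|\,\|U^\infty_{k-1:1}\|\le C_n\sigma^{-L}e^{2\epsilon L}.$$
By (2), $S_L\le C_n'Le^{4\epsilon L}$, and $\epsilon$ was arbitrary.

**Case $\sigma>1$.** As long as $\max_k\|U_k-G_k\|\le L^{-4}$, (4) gives
$$\|U_{k:j}-G_{k:j}\|\le\sum_{p\ge1}L^p(L+1)^{p+1}L^{-4p}=O(1/L).$$
For $1\le k\le L$, $G_{k-1:1}$ is an isometry and $\|G_{L:k+1}\|=1$. So in this region $K=L\sigma^{2L-2}(I+O(1/L))$. For large $L$, this gives $\|\nabla E\|^2\ge2\lambda L\sigma^{2L-2}E$, and the path has length $O(\sigma^{-L})$. It therefore never leaves the region, and the formula for $K$ holds at the limit. ∎

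### B.6 Proof of Corollary 2

Fix $a_0=w^\star/\|w^\star\|$ and solve $\dot U_k=b_ka_{k-1}^\top$ from $U=G$. After a time change, this is a positive trajectory with $\frac d{ds}\log f=\Phi$. It does not depend on $\sigma$. By Lemma 1, it is defined for all $s\ge0$, and
$$\sqrt{2Ls}\le f\le(2+\sqrt{2s})^L.$$

All $\mathbb R^d$-valued coefficients of the $a_k$ and $b_k$ stay parallel to $w^\star$. So $f$ and $\Phi$ do not depend on $d$, and $w$ stays parallel to $w^\star$. Gradient flow at scale $\sigma$ thus follows this trajectory until $f=\sigma^{-L}\|w^\star\|$.

For a unit vector $e\perp w^\star$ and $k<L$, the vector $U_{k:1}e=\ell_k\cdots\ell_1e$ has norm one and is orthogonal to $a_k$. So the top eigenvalue of $K$ is $\sigma^{2L-2}f^2\Phi$. By (3),
$$\varrho:=\frac{S_L(\sigma)}{S_{\min}}=\frac{\Phi f^{2/L}}L.\tag{17}$$

Let $y=\frac1L\log f$. We claim that for all $Y,\delta>0$ there is $C$ with
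$$\mathrm{Leb}\{y\in[0,Y]:\Phi>CL\}\le\delta\quad\text{for all }L.$$
Otherwise this measure exceeds $\delta$ along a sequence with $C=C_L\to\infty$. Necessarily $L\to\infty$, since $\Phi$ is continuous. Stop each trajectory at $y=Y$. Then $T_L=O(1)$ by Lemma 1(iii), and $\int_{1/L}^{T_L}\Phi\le LY$ because $f(1/L)\ge1$.

Submultiplicativity gives $\liminf_LA_{L,n}\ge Y$ for every $n$. On the other hand, $dy=\Phi\,ds/L$. Splitting according to whether $\Phi>C_LL$ gives
$$B_{L,\kappa}\le Y-\delta+\kappa Y/C_L.$$
This contradicts Theorem 2 and proves the claim.

Now $\sigma=\|w^\star\|^{1/L}e^{-y}$. The scales in $(0,1)$ with $y\notin[0,Y]$ have measure $O(e^{-Y}+1/L)$. The exceptional values of $y$ give scales of measure $O(\delta)$. At all other scales, $\varrho\le Ce^{2Y}$ by (17). This proves Theorem 1(b) for large $L$. Increasing the constant covers the finitely many remaining depths.

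Finally, let $z=f^{2/L}=\|w^\star\|^{2/L}/\sigma^2$. Then $dz/ds=2\varrho$ and $\sqrt z\le2+\sqrt{2s}$, so
$$\int_0^{z_0}(1-1/\varrho)\,dz=z_0-2s(z_0)\le4\sqrt{z_0}.$$
The integrand is nonnegative. Take $z_0=4\|w^\star\|^{2/L}/\sigma_0^2$ and use $|d\sigma|\le\frac12\sigma_0^3\|w^\star\|^{-2/L}dz$ on $[\sigma_0/2,\sigma_0]$ to obtain the stated inequality. ∎

## C Additional related work

**Sharpness in linear networks.** Kamber and Parhi (2025) give exact formulas for the sharpness at a given minimizer. Beneventano and Woodworth (2025) and Ghosh et al. (2025) relate the final sharpness to the initialization, for shallow networks and for structured initializations respectively. Our analysis of $\sigma>1$ is a lazy-training argument in the spirit of Chizat et al. (2019) and Du and Hu (2019).

**Origins of the tools.** Rooting at a random layer is the local limit of Benjamini and Schramm (2001), and the representation of an exchangeable Gram array follows Dovbysh and Sudakov (1982). The cancellation in Step 4 is that of Karlin and McGregor (1959). Step 5 adapts the construction of Oseledets directions in Ruelle (1982). Formula (16) is a non-uniform version of the derivative formula of Ruelle (1979). That formula assumes strict invariance of a cone, which the operators produced by training need not satisfy.
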